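# Worst-Case Value-at-Risk with Entropy and Support Constraints: a Dimension-Free Condition for Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the distribution of returns is only known to lie within relative entropy $d$ of a Gaussian $P_0$. El Ghaoui, Oustry and Oks computed the worst-case Value-at-Risk (VaR) in this model, and left open how to add support information. We show that for every closed convex support $\Omega$ compatible with the entropy bound, the worst-case VaR at loss probability $\epsilon$ is a convex function of the portfolio as soon as $(1-\epsilon)P_0(\Omega)\ge2/3$. No symmetry or smoothness is needed, and the number of assets is arbitrary. The constant $2/3$ cannot be lowered to $0.52$; we do not determine its best value. The method also gives two results for arbitrary log-concave densities. Convexity of the VaR at one confidence level implies convexity at all higher levels. Moreover, the maximum of the VaR and the mean loss plus $5/2$ standard deviations is always convex.

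## Notation

The standard normal density and distribution function are $\varphi$ and $\Phi$. For $r\ge0$ we set
$$G_1(r)=\int_{-r}^r\varphi(y)\,dy,\qquad G_3(r)=\int_{-r}^r y^2\varphi(y)\,dy=G_1(r)-2r\varphi(r).$$
We write $y_\pm=\max(\pm y,0)$. The Kullback–Leibler divergence is $KL(P,P_0)=\int\log(dP/dP_0)\,dP$, and $kl(v,u)$ is its value for Bernoulli distributions with means $v$ and $u$. One-sided derivatives are denoted $a'(t-)$ and $a'(t+)$.

## 1 Introduction

An investor holds a portfolio $w\in\mathbf R^n$ for one period. The returns form a random vector $x$, and the loss is $-w^Tx$. Given a set $\mathcal P$ of distributions and $\epsilon\in(0,1)$, the worst-case VaR of [5] is
$$V_{\mathcal P}(w)=\inf\Big\{\gamma:\ \sup_{P\in\mathcal P}P\{-w^Tx\ge\gamma\}\le\epsilon\Big\}.$$
The allocation problem is to minimize it over a bounded polytope $\mathcal W$.

### 1.1 The entropy-constrained VaR

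Let $P_0$ be Gaussian with mean $\hat x$ and covariance $\Gamma\succ0$. If the only information is $KL(P,P_0)\le d$, theorem 9 of [5] gives
$$V_{\mathcal P}(w)=\kappa(\epsilon,d)\|\Gamma^{1/2}w\|_2-\hat x^Tw\tag{1}$$
for an explicit risk factor $\kappa(\epsilon,d)$. When this factor is nonnegative, (1) is the largest loss over an ellipsoid of returns, and the allocation problem is convex.

### 1.2 The problem of support information

Formula (1) is driven by the far tail of $P_0$. With $\epsilon=1\%$ and $d=0.3$, the risk factor is about $8.07$. A stock with zero mean and $20\%$ volatility then has a VaR of $161\%$, although it cannot lose more than $100\%$. The impossible returns have reference probability only $3\cdot10^{-7}$.

It is therefore natural to prescribe a closed convex set $\Omega$ of possible returns, and to work with
$$\mathcal P=\{P:\ KL(P,P_0)\le d,\ \ P(\Omega)=1\}.\tag{2}$$
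The authors of [5] treat the two constraints separately, and remark in their section 4.2 that they do not know how to combine them.

We ask whether the worst-case VaR for (2) is still convex in $w$, that is, whether it is still the largest loss over a fixed set of returns. The difficulty is that quantiles are not convex in general. The classical results that make them convex use symmetry, which even the constraint $x\ge-1$ destroys.

### 1.3 Main results and paper outline

Our main result is that the answer is yes whenever (2) is nonempty and $(1-\epsilon)P_0(\Omega)\ge2/3$. In particular, if $(1-\epsilon)e^{-d}\ge2/3$, convexity holds for *every* compatible convex support. This covers the values of $\epsilon$ and $d$ above. Some condition is necessary: if $(1-\epsilon)e^{-d}<1/2$, a single linear support constraint can make the allocation problem NP-hard.

Hu and Hong [11] and Jiang and Guan [12] showed that a divergence bound only changes the probability level of a chance constraint. Our first step is an instance of their reduction. It leaves the quantile of a truncated Gaussian, whose convexity is the real issue.

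Convexity of quantiles above the median is classical for Gaussians [13]. Calafiore and El Ghaoui [4] treat radial distributions, which include Gaussians truncated to one of their own level ellipsoids. The closest result to ours is that of Lagoa, Li and Sznaier [14], for *centrally symmetric* log-concave distributions. It rests on the floating body theorem of Meyer and Reisner [16], found independently by Ball; see [3] for an extension to symmetric convex measures. Without symmetry, convexity is known for the uniform distribution on a smooth body of positive curvature, at extreme levels that depend on the body; see the survey [17]. Our conditions are explicit and involve neither symmetry nor curvature, and theorem 5 contains the symmetric log-concave theorem as a special case.

The proofs combine two older ideas. One is the formula of Gouriéroux, Laurent and Scaillet [7] for the second derivative of the VaR. The other is Hadwiger's Brunn–Minkowski inequality for central moments of inertia of convex bodies [9]. We prove a functional form of the latter by the balancing cut of Hadwiger and Ohmann [10].

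Section 2 treats Gaussian references, and section 3 log-concave ones. Section 4 gives extensions, and section 5 a counterexample. Cited tools are stated in Appendix A, and proofs are in Appendix B.

## 2 Worst-case VaR with Entropy and Support Information

### 2.1 Reduction to a quantile

Let $P_0$ have a log-concave density, let $\Omega$ be closed and convex, and assume $p:=P_0(\Omega)>0$. Denote by $P_\Omega$ the distribution $P_0$ conditioned on $\Omega$. For $0<q<p$ and $w\ne0$, define $V_q(w)$ by
$$P_0\{x\in\Omega,\ -w^Tx\le V_q(w)\}=q,\tag{3}$$
and set $V_q(0)=0$. The solution is unique, because the loss has a log-concave density under $P_\Omega$. The function $V_q$ is positively homogeneous.

**Theorem 1** *The set (2) is nonempty if and only if $p\ge e^{-d}$. In that case, let $\eta\in(0,\epsilon]$ solve $kl(\epsilon,\eta)=d+\log p$. Then $V_{\mathcal P}=V_q$, where*
$$q=(1-\eta)p\ \ge\ (1-\epsilon)p\ \ge\ (1-\epsilon)e^{-d}.\tag{4}$$

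The proof is in Appendix B.1. We call $q$ the *effective level*.

### 2.2 Convexity

The next theorem is our main result. It is proved in Appendix B.4.

**Theorem 2** *Let $P_0$ be a nondegenerate Gaussian on $\mathbf R^n$, let $\Omega$ be closed and convex, and let $2/3\le q<p$. Then $V_q$ is convex on $\mathbf R^n$.*

*In particular, if (2) is nonempty and $(1-\epsilon)P_0(\Omega)\ge2/3$, there is a compact convex set $\mathcal E\subseteq\Omega$ such that*
$$V_{\mathcal P}(w)=\max_{x\in\mathcal E}\,(-w^Tx)\quad\text{for every }w.\tag{5}$$

Thus the deterministic interpretation of the VaR in [5] survives, with $\mathcal E$ in place of the ellipsoid. Under the assumptions of the theorem, the minimax theorem gives
$$\min_{w\in\mathcal W}V_{\mathcal P}(w)=\max_{x\in\mathcal E}\ \min_{w\in\mathcal W}(-w^Tx),$$
and every locally optimal portfolio is globally optimal. These statements concern the exact worst-case VaR, not an upper bound on it.

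### 2.3 Optimizing the portfolio

We have no closed form for $\mathcal E$, but convexity makes simulation sufficient. We count Gaussian draws, membership tests for $\Omega$ and arithmetic operations as unit steps.

**Theorem 3** *Fix $\epsilon$ and $d$. Let $P_0$ be Gaussian, let (2) be nonempty, and assume that $\eta$ is given and $q\ge2/3$. Scale the data so that $\|\Gamma^{1/2}w\|_2\le1$ and $|\hat x^Tw|\le1$ on the rational polytope $\mathcal W$. Then a randomized algorithm finds, with probability at least $0.9$, a portfolio whose worst-case VaR is within $\delta$ of the minimum. The number of steps is polynomial in $n$, $1/\delta$ and the size of $\mathcal W$.*

See Appendix B.5. The degree of the polynomial is large, and the theorem is meant as a statement about complexity.

### 2.4 Low effective levels

Without a support constraint, $V_q$ is convex exactly when $q\ge1/2$. This threshold does not carry over to general supports.

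**Theorem 4** *Let $P_0$ be a standard Gaussian.*

1. *If $0<q\le0.52$ and $q<p\le0.94$, there is a triangle $\Omega\subset\mathbf R^2$ with $P_0(\Omega)=p$ for which $V_q$ is not convex.*
2. *Fix $0<q<1/2$ and $q<p<1$. There is $c>0$ such that finding a portfolio within $c/n^2$ of $\min_{\mathcal W}V_q$ is NP-hard, even when $\Omega$ is a half-space of probability $p$.*

The first part is proved in section 5, and the second in Appendix B.6. If $(1-\epsilon)e^{-d}<1/2$ and $d>0$, the second part applies to (2) with $p=e^{-d}$. For $d=0$ the same proof applies with $\Omega=\mathbf R^n$.

## 3 Log-concave Reference Distributions

In this section $P_0$ is any distribution with a log-concave density. The choice $\Omega=\mathbf R^n$ is allowed, so the results also apply to the ordinary VaR.

### 3.1 Inertia of sections

Convexity is tested along lines $w+\theta u$. If $w$ and $u$ are linearly independent, the image of $P_0$ restricted to $\Omega$ under $x\mapsto(-w^Tx,-u^Tx)$ has a log-concave density $f$ on $\mathbf R^2$, of total mass $p$. Define
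$$Q(\theta)=V_q(w+\theta u),\qquad a_\theta(t)=\min_m\int(y-m)^2f(t-\theta y,y)\,dy.\tag{6}$$
Thus $a_\theta(t)$ is the moment of inertia, about its centroid, of the section on which the loss equals $t$. The following lemmas are proved in Appendices B.2 and B.3.

**Lemma 1** *Let $f:\mathbf R^2\to[0,\infty)$ be log-concave, with $\int(1+y^2)f(s,y)\,dy<\infty$ for every $s$. Then $a(s)=\min_m\int(y-m)^2f(s,y)\,dy$ is log-concave.*

In particular $a_\theta$ is log-concave. It is positive near $Q(\theta)$, so it has finite one-sided derivatives there.

**Lemma 2** *The function $Q$ in (6) is continuous, and the following hold.*

1. *If $a_\theta'(Q(\theta)-)\le0$ for every $\theta$ in an open interval, then $Q$ is convex on that interval.*
2. *If $a_{\theta_0}'(Q(\theta_0)+)>0$, then $Q(\theta)+c\theta^2$ is concave near $\theta_0$ for some $c>0$.*

Convexity therefore depends on which side of the peak of $a_\theta$ the quantile lies.

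### 3.2 Persistence of convexity

**Theorem 5** *Let $P_0$ have a log-concave density, let $\Omega$ be closed and convex, and let $\mathcal C\subseteq\mathbf R^n$ be convex. If $V_q$ is convex on $\mathcal C$, then so is $V_{q'}$ for every $q'\in(q,p)$.*

The proof is in Appendix B.7. By theorem 1, decreasing $\epsilon$ or increasing $d$ never destroys convexity.

If $P_\Omega$ is centrally symmetric, the median $V_{p/2}$ is linear, and we recover the theorem of [14, 16]. For the uniform distribution on an arbitrary convex body, theorem 5 says that if a convex floating body in the sense of Dupin [17] exists for one cut-off volume, it exists for all smaller ones.

### 3.3 Convexity beyond 5/2 standard deviations

Some log-concave distributions have a nonconvex VaR at every level. This can only happen at portfolios whose VaR is close to the mean loss.

**Theorem 6** *Let $P_0$ have a log-concave density, let $\Omega$ be closed and convex, and let $\mu,\Sigma$ be the mean and covariance of $P_\Omega$. For every $q\in(0,p)$, the function*
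$$w\mapsto\max\Big\{V_q(w),\ \tfrac52\|\Sigma^{1/2}w\|_2-\mu^Tw\Big\}\tag{7}$$
*is convex on $\mathbf R^n$. The statement is false with $2.06$ in place of $5/2$.*

The proof is in Appendix B.8. Hence a VaR constraint under a log-concave distribution defines a convex set once one second-order cone constraint is added. No lower bound on $p$ or $q$ is needed.

## 4 Extensions and variations

### 4.1 Limited liability

For one-sided supports, the Gaussian threshold can be restored.

**Theorem 7** *Let $P_0$ be a nondegenerate Gaussian, and let $\mathcal C$ be a convex set such that $\Gamma w$ is a recession direction of $\Omega$ for every $w\in\mathcal C$. Then $V_q$ is convex on $\mathcal C$ for $1/2\le q<p$.*

The proof is at the end of Appendix B.4. The theorem applies to long-only portfolios of nonnegatively correlated assets, with $\Omega=\{x:x\ge-1\}$.

### 4.2 Moment uncertainty and multiple VaR constraints

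Suppose that the Gaussian reference has parameters $(\hat x,\Gamma)$ in an arbitrary set, with $\Gamma\succ0$. Let $\mathcal P$ be the union of the corresponding sets (2), and assume it is nonempty. Then $V_{\mathcal P}$ is the supremum of the worst-case VaRs of the nonempty members. If $(1-\epsilon)e^{-d}\ge2/3$, each of these is convex, and so is $V_{\mathcal P}$. Constraints at several levels $\epsilon_i$ that satisfy this inequality likewise define a convex set of portfolios.

## 5 Numerical example

We prove the first part of theorem 4. Let $(s,y)=-x$ be standard Gaussian in the plane, and consider the portfolios $(1,\theta)$. Start with the wedge
$$|y|\le h(s):=2.2+0.48(s-0.2).$$
For this support, $a_0(s)=\varphi(s)G_3(h(s))$ wherever $h(s)>0$. Since $\varphi(2.2)=0.03547\ldots$ and $G_3(2.2)=0.81610\ldots$,
$$(\log a_0)'(0.2)=-0.2+0.48\,\frac{2(2.2)^2\varphi(2.2)}{G_3(2.2)}>0.001 .$$
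By lemma 1, $a_0'(s)>0$ for all $s\le0.2$ with $h(s)>0$.

Each side of the wedge is at distance $2.104/\sqrt{1.2304}=1.8968\ldots$ from the origin. The complement therefore has probability at most $2\Phi(-1.8968)<0.058$. So the wedge has probability above $0.94$, and its part with $s\le0.2$ has probability above $\Phi(0.2)-0.058>0.52$.

Now cut the wedge by $s\le c$, choosing $c$ so that the resulting triangle has probability $p$. Then $Q(0)<\min(c,0.2)$, and the cut does not change $a_0$ near $Q(0)$. By lemma 2, $Q$ is strictly concave near $0$.

## 6 Concluding Remarks

For a Gaussian reference, entropy and convex support information can be combined without losing convexity once the effective level reaches $2/3$. The reason is that the inertia of parallel sections is log-concave, and a high quantile lies past its peak.

We have not found the best constants. The one in theorem 2 lies between $0.52$ and $2/3$, and the one in theorem 6 between $2.06$ and $5/2$. A practical algorithm for large portfolios also remains to be developed.

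## A Log-concave Functions and Convex Minimization

**Marginals** [18]. Marginals and convolutions of log-concave functions are log-concave. We also use two elementary facts: a log-concave function with finite positive integral is bounded by $Ce^{-c\|z\|}$, and it is continuous off the boundary of its support.

**Density at a quantile** [2, section 4]. A log-concave probability density on $\mathbf R$ with standard deviation $\sigma$ is at least $\min(u,1-u)/(\sqrt3\sigma)$ at its $u$-quantile.

**Localization** ([15], in the form of [6]). Let $g,h$ be continuous on a compact convex set $K$. Suppose that some log-concave probability measure on $K$ satisfies $\int h\ge0$ and $\int g>0$. Then so does a point mass in $K$, or a probability measure with log-affine density on a segment of $K$.

**Approximately convex minimization** [1]. A convex Lipschitz function on a well-rounded convex body in $\mathbf R^n$ can be minimized to expected accuracy $O(\delta)$ in randomized polynomial time, given the values of a function uniformly within $\delta/n$ of it. A rational polytope can be rounded within its affine hull in polynomial time [8].

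## B Proofs

### B.1 Proof of theorem 1

If $P(\Omega)=1$, then $KL(P,P_0)=KL(P,P_\Omega)-\log p$. So (2) is the entropy ball of radius $d'=d+\log p$ around $P_\Omega$, and it is nonempty exactly when $d'\ge0$.

Let an event have probability $u\in(0,1)$ under $P_\Omega$ and $v$ under $P$. Jensen's inequality gives $KL(P,P_\Omega)\ge kl(v,u)$. Equality holds when $dP/dP_\Omega$ is constant on the event and on its complement. The worst-case probability of the event is thus $\max\{v:kl(v,u)\le d'\}$.

This is at most $\epsilon$ if and only if $u\le\epsilon$ and $kl(\epsilon,u)\ge d'$, that is, $u\le\eta$. The same equivalence is immediate for $u\in\{0,1\}$. Apply it to the events $\{-w^Tx\ge\gamma\}$. ∎

### B.2 Proof of lemma 1

Put
$$A_\pm(s,m)=\int(y-m)_\pm^2f(s,y)\,dy,\qquad A=A_++A_-.\tag{8}$$
The integrands are log-concave in $(s,m,y)$, so $A_+$ and $A_-$ are log-concave in $(s,m)$. If $a(s)>0$, the ratio $A_+(s,m)/A(s,m)$ is continuous in $m$. It tends to $1$ as $m\to-\infty$ and to $0$ as $m\to+\infty$.

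Let $s=(1-\lambda)s_0+\lambda s_1$, with $0<\lambda<1$ and $a(s_0),a(s_1)>0$. Fix $m$, and consider the pairs $(m_0,m_1)$ with $(1-\lambda)m_0+\lambda m_1=m$. When one of $m_0,m_1$ tends to $+\infty$, the other tends to $-\infty$. So for some pair, the ratio has the same value $\rho$ at $(s_0,m_0)$ and at $(s_1,m_1)$.

With $L=A(s_0,m_0)^{1-\lambda}A(s_1,m_1)^\lambda$, log-concavity gives
$$A_+(s,m)\ge\rho L,\qquad A_-(s,m)\ge(1-\rho)L.$$
Adding, we get $A(s,m)\ge L\ge a(s_0)^{1-\lambda}a(s_1)^\lambda$. It remains to minimize over $m$. ∎

### B.3 Proof of lemma 2

Let $F(\theta,t)$ be the integral of $f$ over $\{s+\theta y\le t\}$, and let $M_\theta(t)=\int f(t-\theta y,y)\,dy$. The function $F$ is continuous, and strictly increasing in $t$ where $0<F<p$. Since $F(\theta,Q(\theta))=q$, the function $Q$ is continuous.

**Smooth densities.** Suppose that $f$ is positive and smooth, and that it and its derivatives decay exponentially. Differentiating $F(\theta,Q(\theta))=q$ twice gives
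$$\int(Q'-y)f\,dy=0,\qquad M_\theta(Q)\,Q''+\int(y-Q')^2\,\partial_sf\,dy=0,$$
where $f$ and $\partial_sf$ are evaluated at $(Q-\theta y,y)$. The first identity says that $Q'$ is the minimizing $m$ in (6). The last integral is therefore $a_\theta'(Q)$, and we obtain the formula of [7]:
$$Q''(\theta)=-a_\theta'(Q(\theta))/M_\theta(Q(\theta)).\tag{9}$$

**Approximation.** In general, let $f_k$ be the convolution of $f$ with the Gaussian of covariance $k^{-2}I$. We use the index $k$ for the corresponding objects. Each $f_k$ is log-concave and satisfies the assumptions of the smooth case. The $f_k$ have a common bound $Ce^{-c\|z\|}$. They converge to $f$ in $L^1$, and locally uniformly off the boundary of the support of $f$.

Let $\theta_k\to\theta$. Convergence in $L^1$ gives $Q_k(\theta_k)\to Q(\theta)$. For $t$ near $Q(\theta)$, the line $s+\theta y=t$ meets the interior of the support, so it meets the boundary in at most two points. By dominated convergence, the section moments of orders $0,1,2$ converge whenever $t_k\to t$. Hence
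$$a_{k,\theta_k}(t_k)\to a_\theta(t)>0,\qquad M_{k,\theta_k}(t_k)\to M_\theta(t)>0.$$

By lemma 1, the derivative of $\log a_{k,\theta_k}$ at $Q_k(\theta_k)$ lies between its forward and backward difference quotients of step $\delta$. Let $k\to\infty$ and then $\delta\to0$. With (9), we obtain
$$-\frac{a_\theta'(Q(\theta)-)}{M_\theta(Q(\theta))}\le\liminf Q_k''(\theta_k)\le\limsup Q_k''(\theta_k)\le-\frac{a_\theta'(Q(\theta)+)}{M_\theta(Q(\theta))}.\tag{10}$$
The same holds along subsequences.

In the first case of the lemma, (10) and compactness give $\liminf_k\min_JQ_k''\ge0$ on every compact subinterval $J$. So the limit $Q$ is convex. In the second case, (10) gives a neighborhood of $\theta_0$ and $c>0$ such that $Q_k''\le-2c$ there for all large $k$. So $Q+c\theta^2$ is concave there. ∎

### B.4 Proofs of theorems 2 and 7

For $q\ge1/2$, definition (3) gives $V_q(w)\ge-\hat x^Tw$. Thus $V_q(w)+V_q(-w)\ge0$, and $V_q$ is convex on lines through the origin. On any other line, it suffices by lemma 2 to show that $a_\theta'(Q(\theta)-)\le0$.

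**Normalization.** Fix $\theta$. Choose independent standard Gaussian coordinates $(s,y,z)\in\mathbf R\times\mathbf R\times\mathbf R^{n-2}$ such that $s$ is the standardized loss of $w+\theta u$, and $-u^Tx$ is an affine function of $(s,y)$. The coefficient of $y$ in this function is nonzero, by linear independence.

Let $g(s,y)\in[0,1]$ be the Gaussian measure of the section of $\Omega$ at $(s,y)$. It is log-concave. Up to a positive factor and an increasing affine change of its argument, $a_\theta$ equals $\varphi(s)b(s)$, where
$$b(s)=\min_m\int(y-m)^2g(s,y)\varphi(y)\,dy\le1 .$$
By lemma 1, $b$ is log-concave. If $s_0$ is the standardized value of $Q(\theta)$, then
$$q=\int_{-\infty}^{s_0}N(s)\varphi(s)\,ds,\qquad N(s):=\int g(s,y)\varphi(y)\,dy.\tag{11}$$

**Small inertia forces small mass.** Write $N(s)=G_1(r)$ with $r\in[0,\infty]$. Every interval of half-length $v$ has Gaussian measure at most $G_1(v)$. Therefore, for every $m$,
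$$\int(y-m)^2g\varphi\,dy=\int_0^\infty2v\int_{|y-m|>v}g\varphi\,dy\,dv\ge\int_0^r2v\,\big(G_1(r)-G_1(v)\big)\,dv=G_3(r).$$
So $b(s)\ge G_3(r)$. Next,
$$\frac{d\log G_1}{d\log G_3}=\frac{G_3(r)}{r^2G_1(r)} .$$
This is the mean of $v^2$ under the density proportional to $e^{-r^2v^2/2}$ on $[-1,1]$, and it decreases with $r$. Hence $\log G_1$ is a concave function of $\log G_3$, and lies below its tangent at $r=\sqrt2$.

At that point $G_1=0.84270\ldots$ and $G_3=0.42759\ldots$. The slope is $\beta=0.2537\ldots$, and $G_1/G_3^\beta=1.045\ldots$. Since $G_3\le1$ and $\beta>1/4$, we get $G_1\le1.05\,G_3^{1/4}$ for every $r$. Thus
$$N(s)\le1.05\,b(s)^{1/4}.\tag{12}$$

**Bounding the level.** Suppose that $a_\theta'(Q(\theta)-)>0$. This means $(\log b)'(s_0-)>s_0$. By log-concavity and $b(s_0)\le1$,
$$b(s)\le e^{s_0(s-s_0)}\qquad(s\le s_0).$$
Insert this and (12) into (11). With $v=3s_0/4$,
$$q\le1.05\int_{-\infty}^{s_0}e^{s_0(s-s_0)/4}\varphi(s)\,ds=1.05\,e^{-7v^2/18}\,\Phi(v).$$

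The concave function $\log\Phi$ lies below its tangent at $0.6$. Its value there is $-0.32055\ldots$, and its slope is $\lambda=0.45914\ldots$. Consequently, for every $v$,
$$\log\Phi(v)-\tfrac7{18}v^2\le\log\Phi(0.6)-0.6\lambda+\tfrac9{14}\lambda^2<-0.46 .$$
So $q<1.05\,e^{-0.46}<0.663$, which contradicts $q\ge2/3$. This proves that $V_q$ is convex.

A finite, convex, positively homogeneous function has the form (5) for a compact convex set $\mathcal E$. Since $V_q(w)\le\sup_{x\in\Omega}(-w^Tx)$ for all $w$, we have $\mathcal E\subseteq\Omega$. Theorem 1 completes the proof of theorem 2.

**One-sided supports.** For theorem 7, let $w+\theta u\in\mathcal C$. Decreasing $s$ with $(y,z)$ fixed moves $x$ along $\Gamma(w+\theta u)$, which is a recession direction of $\Omega$. So $g$, and hence $b$, is nonincreasing in $s$. By (11), $q\ge1/2$ forces $s_0\ge0$. Therefore $(\varphi b)'(s_0-)\le0$, as required. ∎

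### B.5 Proof of theorem 3

Since $p>2/3$, we can sample from $P_\Omega$ by rejection. Under $P_\Omega$, the loss of any $w\in\mathcal W$ has variance at most $1/p<3/2$. Also, $\eta\le1/3$, and $\eta$ is bounded below by a positive function of $(\epsilon,d)$, because $kl(\epsilon,\eta)\le d$.

Let $\alpha\le\eta/2$. By [19], a sample of size polynomial in $n$ and $1/\alpha$ estimates the probabilities of all half-spaces within $\alpha$, with probability at least $0.99$. On this event, the empirical $(1-\eta)$-quantile of every loss lies between the true quantiles of orders $1-\eta\pm\alpha$. By the density bound of Appendix A, it differs from $V_q(w)$ by at most $5\alpha/\eta$, uniformly on $\mathcal W$.

By theorem 2, $V_q$ is sublinear. It lies between $-\hat x^Tw$ and the right side of (1). So it is Lipschitz in the norm $\|\Gamma^{1/2}w\|_2+|\hat x^Tw|$, with a constant depending only on $(\epsilon,d)$.

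Take $\alpha$ to be a small constant multiple of $\eta\delta/n$, and apply the algorithm of [1] to the empirical quantile. Markov's inequality turns its expected accuracy into the stated probability. ∎

### B.6 Proof of the second part of theorem 4

Take $\Omega=\{x:-x_1\le\Phi^{-1}(p)\}$. By rotational symmetry, $V_q(1,u)=Q(\|u\|_2)$ for an even function $Q$ that does not depend on $n$.

Here $Q(0)=\Phi^{-1}(q)<0$, and $a_0=\varphi$ near $Q(0)$. By lemma 2, there are $c_0>0$ and a rational $r_0>0$ such that $Q(\theta)+c_0\theta^2$ is concave on $[-r_0,r_0]$. Being even, this function is nonincreasing on $[0,r_0]$. Thus
$$Q(r)-Q(r')\ge c_0(r'^2-r^2)\qquad(0\le r\le r'\le r_0).\tag{13}$$

Given a graph with $k$ vertices and edge set $E$, put $n=1+k+|E|$ and $\rho=r_0/(2n)$. Let $\mathcal W$ consist of the vectors $(1,u)$ with
$$u=\rho\,\big(z,\ (z_i-z_j)_{ij\in E}\big),\qquad z\in[-1,1]^k.$$
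Then $\|u\|_2\le r_0$. The maximum of $\|u\|_2^2$ is $\rho^2(k+4C)$, where $C$ is the size of a maximum cut. By (13), a portfolio within $c_0\rho^2$ of the optimum has $\|u\|_2^2$ within $\rho^2$ of this maximum. It therefore determines $C$. ∎

### B.7 Proof of theorem 5

Take a segment in $\mathcal C$. If its line contains the origin, convexity is either automatic or equivalent to $V_q(w)+V_q(-w)\ge0$. This inequality is preserved when $q$ increases.

Otherwise, use (6), and let $\tilde Q$ correspond to $q'$. Since $Q$ is convex, the second part of lemma 2 gives $a_\theta'(Q(\theta)+)\le0$ at every interior point of the segment. As $\tilde Q(\theta)>Q(\theta)$ and $a_\theta$ is log-concave, $a_\theta'(\tilde Q(\theta)-)\le0$. The first part of lemma 2, with continuity at the endpoints, shows that $\tilde Q$ is convex. ∎

### B.8 Proof of theorem 6

Use (6), and shear the plane so that the portfolio under study has $\theta=0$. Let $S$ be its loss under $P_\Omega$, and write $a=a_0$ and $t_0=Q(0)$. We claim that
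$$t_0>\mathbf E\,S+\tfrac52\operatorname{sd}(S)\quad\Longrightarrow\quad a'(t_0-)\le0.\tag{14}$$

Assume (14) for now, and take a line that avoids the origin. By lemma 2, (7) is locally convex wherever its first term is strictly larger than its second. At every other point, a supporting line of the second term also supports (7). A continuous function with a local supporting line at every point is convex. On lines through the origin, convexity follows because (7) is positively homogeneous and at least $-\mu^Tw$.

**Splitting the plane.** Suppose that (14) fails. Choose $t_1<t_0$ in the interior of the range of $S$, with
$$0<a(t_1)<a(t_0),\qquad t_1>\mathbf E\,S+\tfrac52\operatorname{sd}(S).$$
Let $m_1$ be the centroid of the section at $t_1$. In the notation (8), choose $m_0$ so that $A_+/A$ has the same value at $(t_0,m_0)$ and at $(t_1,m_1)$. Then $A_\pm(t_0,m_0)>A_\pm(t_1,m_1)>0$ for both signs.

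Let $m(s)$ be the affine function through these two points, and put $\ell=y-m(s)$. Both functions $A_\pm(s,m(s))$ are log-concave. On $s\le t_1$ they are therefore strictly increasing wherever they are positive. They are positive near $t_1$, since $(t_1,m_1)$ is interior to the support of $f$.

Put $D=c(t_1-S)$, with $c>0$ chosen to minimize $\mathbf E(1-D)^2$. The minimum equals $\operatorname{Var}(S)/\mathbf E(t_1-S)^2$, which is less than $4/29$. So
$$h=4/29-(1-D)^2$$
has positive integral against $f$. As $h<0$ for $D\le0$, the integral is also positive over one of the two quadrants $\{D\ge0,\ \pm\ell\ge0\}$.

Fix a small $\delta>0$, and let
$$g=\ell^2\sin(2\pi D/\delta)\,\mathbf 1_{\{0\le D\le\delta\}}.$$
On the chosen quadrant, the $\ell^2$-weighted marginal of $D$ is positive near $0$ and strictly decreasing where positive. Hence $\int gf>0$ there. Both strict inequalities persist on a large compact convex part of the quadrant.

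**Localization.** By Appendix A, there is a point mass or log-affine measure $\nu$ on a segment of the quadrant such that $\int h\,d\nu\ge0$ and $\int g\,d\nu>0$. The first inequality gives
$$\mathbf E_\nu D\ge\tfrac52\operatorname{sd}_\nu(D),\qquad \mathbf E_\nu D>\tfrac12.\tag{15}$$
The second shows that $\nu$ charges $\{D<\delta\}$. So under $\nu$, the variable $D$ has density proportional to $e^{\lambda D}$ on an interval $[D_1,D_2]$, with $0\le D_1<\delta$ and $D_2>1/2$. On the segment, $|\ell|$ is a nonnegative affine function of $D$, not identically zero.

If $\ell^2e^{\lambda D}$ were nondecreasing on $[D_1,\delta]$, we would have $\int g\,d\nu\le0$. This function is log-concave, so its logarithmic derivative at $\delta$ must be negative. Since $|\ell|$ is affine and nonnegative up to $D_2$, its own logarithmic derivative at $\delta$ is at least $-1/(D_2-\delta)$. Thus $\lambda<2/(D_2-\delta)$, and
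$$\tau:=\lambda(D_2-D_1)\le2/(1-2\delta).$$
Let $R(\tau)$ be the ratio of mean to standard deviation for the density proportional to $e^{\tau v}$ on $[0,1]$. By (15),
$$R(\tau)=\frac{\mathbf E_\nu D-D_1}{\operatorname{sd}_\nu(D)}\ge\tfrac52(1-2\delta).\tag{16}$$

For $\tau\le0$ the density is nonincreasing, hence a mixture of uniform densities on intervals $[0,z]$. Its squared mean is then at most $3/4$ of its second moment, so $R\le\sqrt3$.

For $0\le\tau\le3$, the mean increases with $\tau$. The product formula for $\sinh$ shows that the variance is
$$\sum_{k\ge1}\frac{2(4\pi^2k^2-\tau^2)}{(4\pi^2k^2+\tau^2)^2},$$
which decreases with $\tau$. So $R$ is continuous and increasing on $[0,3]$. Finally,
$$R(2)^2=\frac{\cosh^21}{\sinh^21-1}=6.24\ldots<\frac{25}4 .$$
This contradicts (16) for small $\delta$, and proves (14).

**The constant 2.06 fails.** Let $P_0$ have density proportional to $e^{-s}$ on the triangle $|y|\le s\le3$, where $(s,y)=-x$, and let $\Omega=\mathbf R^2$. Then $a_0(s)$ is proportional to $s^3e^{-s}$, whose derivative is positive on $(0,3)$. By lemma 2, $V_q(1,\theta)$ is strictly concave near $\theta=0$ at every level $q$.

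The loss $S=s$ has
$$\mathbf E\,S=\frac{2-17e^{-3}}{1-4e^{-3}},\qquad \mathbf E\,S^2=\frac{6-78e^{-3}}{1-4e^{-3}},$$
so $(3-\mathbf E\,S)/\operatorname{sd}(S)=2.069\ldots$. For $q$ close to $1$, $V_q$ therefore exceeds the mean loss plus $2.06$ standard deviations near the portfolio $(1,0)$. The maximum of the two is not convex there. ∎
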